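# Tight Bounds on Annotation Length for Robustness to Unmeasured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization over unmeasured variables (UV-DRO) replaces a hidden variable with a human annotation. Its existing guarantee asks the annotation to reproduce the distribution of that variable, which can require a vocabulary exponential in its dimension. We determine how short an annotation can be while preserving, to within $\varepsilon$, the population worst-case risk of every model with loss in $[0,1]$. For $k$ labels, subpopulations of size $\alpha\le 1/2$, and $\varepsilon$ below a universal constant, we find the worst-case number of bits up to constant factors, both for annotators who see the label and for those who do not. When $k$ is large, an annotator who observes the hidden variable exactly, but not the label, needs $k^{\Theta(\log(1/\alpha)/\varepsilon^2)}$ words. One who sees the label needs only $O(k/(\alpha\varepsilon^2))$ words. This last count is optimal up to a constant when $\alpha$ and $\varepsilon$ are at least a fixed inverse power of $k$.

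## 1 Introduction

A deployed model can fail because of variables that nobody recorded. Consider a system that diagnoses machine faults from sensor readings. The same vibration may indicate a worn bearing in one factory and a loose mount in another, depending on operating conditions that are absent from the data. Srivastava, Hashimoto, and Liang (2020) proposed asking people to supply the missing information. An annotator sees an example together with its label and suggests an explanation. The model is then trained to perform well on every large subpopulation defined by features and explanations. How much does the annotator have to say?

The analysis of Srivastava et al. gives a sufficient condition. The annotation should be *aligned* with the hidden variable, meaning that smooth maps approximately transport each distribution onto the other. Under this condition, richer operating conditions demand longer descriptions. The analysis leaves open whether that cost is necessary.

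To see why it may not be, compare two annotators. The first visits the factory and describes its conditions without knowing which fault occurred. The second never visits, but sees the fault and picks a plausible explanation from a short menu. The first must merge different conditions under one word, and merging can hide a high-risk subpopulation. The second can choose among a few fully specific scenarios. None of them has to be true, provided that together they have the right distribution of risks.

We show that this difference can be exponential in the number of bits, and we prove matching upper and lower bounds for both annotators. With $k$ labels, $\alpha=1/2$ and accuracy $k^{-1/2}$, the first annotator needs $\Theta(k)$ bits in the worst case as $k$ grows. The second needs $2\log_2 k+O(1)$. Neither optimal length depends on the dimension of the hidden variable. All results concern the population objective and idealized annotators who know the relevant conditional distributions.

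## 2 Problem Statement

A *task* is a joint law of features $x$, an unmeasured variable $c$, and a label $y\in[k]$, where $k\ge2$. The feature set is finite, of any size, and $c$ lies in any standard Borel space. We identify a model with its loss $\ell(x,y)\in[0,1]$. Logarithms are natural, and $\lesssim$ and $\asymp$ hide universal constants.

Fix $0<\alpha\le1/2$. The largest mean of a bounded variable $Z$ over subpopulations of size at least $\alpha$ is its conditional value-at-risk,

$$
\rho(Z):=\max_{0\le w\le 1/\alpha,\ \mathbb Ew=1}\mathbb E[wZ]
=\min_\eta\Big\{\eta+\frac1\alpha\mathbb E(Z-\eta)_+\Big\}. \tag{1}
$$

The minimum is attained at any $\eta$ with $\mathbb P(Z>\eta)\le\alpha\le\mathbb P(Z\ge\eta)$ (Rockafellar and Uryasev, 2002; Duchi et al., 2020).

An *annotation with $N$ words* is a random variable $\bar c\in[N]$ defined jointly with the task. The meaning of a word may depend on $x$. The true UV-DRO risk, the annotated risk, and the error of the annotation are

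$$
R(\ell):=\rho\big(\mathbb E[\ell\mid x,c]\big),\qquad
\bar R(\ell):=\rho\big(\mathbb E[\ell\mid x,\bar c]\big),\qquad
\Delta:=\max_\ell|R(\ell)-\bar R(\ell)|.
$$

Large $k$ also arises in binary prediction. If subpopulations are defined by $c$ alone, then the whole pair $(x,y)$ plays the role of the label.

### 2.1 Two kinds of annotator

An annotation is *label-blind* if $\bar c$ is independent of $y$ given $(x,c)$. This covers every measurement, clustering, or noisy description of the true variable.

A *label-aware* annotation is unrestricted. Since $\bar R$ depends only on the law of $(x,y,\bar c)$, it can be produced from $(x,y)$ without observing $c$, as in the elicitation procedure of Srivastava et al.

Let $N_{\rm blind}(k,\alpha,\varepsilon)$ and $N_{\rm aware}(k,\alpha,\varepsilon)$ be the smallest $N$ such that every task has an $N$-word annotation of the given kind with $\Delta\le\varepsilon$.

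### 2.2 From annotation error to excess risk

**Proposition 1.** *Fix a task and an annotation with error $\Delta>0$.*

*(a) In any model class, a minimizer of $\bar R$ has excess true risk at most $2\Delta$. There are two-model classes in which its excess risk is arbitrarily close to $\Delta$.*

*(b) For some two-model class, every randomized learner that sees only the law of $(x,y,\bar c)$ has expected excess risk at least $\Delta/4$ on one of two tasks: the given one, or the one whose true unmeasured variable is $\bar c$.*

All proofs are in the appendix. Part (b) means that a different training objective cannot evade our lower bounds, as long as it is also expected to work when the annotations are exact.

## 3 Annotation without the Label

A natural way to describe $c$ is through its effect on the label. The annotator imagines $s$ independent labels drawn from $p(y\mid x,c)$ and reports their histogram, which takes $\binom{k+s-1}{s}$ words. When $\alpha<e^{-k}$, the annotator instead rounds $p(y\mid x,c)$ to a histogram. No label-blind protocol is shorter by more than a constant factor.

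**Proposition 2.** *There is a universal $\varepsilon_0>0$ such that, for all $k\ge2$, $\alpha\le1/2$ and $\varepsilon\le\varepsilon_0$,*

$$
\log N_{\rm blind}\asymp\log\binom{k+s-1}{s},
\qquad
s:=\Big\lceil\frac{\min\{k,\log(1/\alpha)\}}{\varepsilon^2}\Big\rceil .
$$

For large $k$, the hard task has $c$ select a list of about $s$ possible labels. A typical model then has a subpopulation whose risk exceeds the average by about $\sqrt{\log(1/\alpha)/s}$. The annotation averages this excess away unless it conveys a constant fraction of the information in the list.

**Comparison with alignment.** The bound of Srivastava et al. (2020, Proposition 2) concerns a smoothed surrogate of $R$. For losses in $[0,1]$ and smoothness parameter $L$, it contains the term $LA_g/\alpha$. Here $A_g$ is the average Wasserstein distance between the laws of $c$ and $g(\bar c)$ given $(x,y)$.

If $c$ is uniform on $[0,1]^d$, a volume estimate gives $A_g\ge N^{-1/d}/8$. That term is therefore at most $\varepsilon$ only when $N\ge(L/(8\alpha\varepsilon))^d$. Proposition 2 shows that preserving $R$ requires no dependence on $d$.

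Their bound also has a term $A_f$, which vanishes when $\bar c$ is distributed as $f(c)$ given $(x,y)$. Such an annotation has the same risk as a label-blind one, so the lower bound in Proposition 2 applies to it.

## 4 Annotation with the Label

**A multiple-choice protocol.** For each $x$, we proceed as follows.

1. Draw a menu of scenarios $c_1,\dots,c_N$ independently from $p(c\mid x)$, and keep it fixed.
2. Show the annotator $(x,y)$ and the menu.
3. The annotator reports $i$ with probability proportional to $p(y\mid x,c_i)$, or arbitrarily if all these numbers vanish.

With a suitable draw of the menus, this protocol attains the upper bound below.

**Proposition 3.** *(a) For all $k\ge2$, $\alpha\le1/2$ and $\varepsilon\le1$,*

$$
N_{\rm aware}\lesssim \frac{k}{\alpha\varepsilon^2}.
$$

*(b) For every integer $B\ge1$ there are $C_B,\varepsilon_B>0$ such that, whenever $k^{-B}\le\alpha\le1/2$ and $k^{-B}\le\varepsilon\le\varepsilon_B$,*

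$$
N_{\rm aware}\ge \frac{k}{C_B\,\alpha\varepsilon^2}.
$$

The difficulty in (b) is that a word may induce any distribution on labels, including one that resembles no true scenario. We let $c$ range over part of a parity-check code and let $y$ reveal one coordinate of $c$. The robust risk approximately determines a moment tensor on each of about $1/\alpha$ separate groups. Matching these tensors forces the annotation to identify a constant fraction of the codewords, and each word can identify only a bounded number of them.

Some restriction on $\alpha$ is necessary in (b), because Proposition 2 bounds the vocabulary independently of $\alpha$. In bits, the answer holds without any relation between the parameters.

**Proposition 4.** *For all $k\ge2$, $\alpha\le1/2$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a small enough universal constant,*

$$
\log N_{\rm aware}\asymp\min\Big\{\log\frac{k}{\alpha\varepsilon},\ k\log\frac1\varepsilon\Big\}.
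$$

Substituting into Propositions 2 and 3, with $B=1$, gives the value of seeing the label.

**Corollary 1.** *If $\alpha\le1/2$, $\varepsilon\le\varepsilon_0$ and $k\ge\max\{1/\alpha,\ \log^2(1/\alpha)/\varepsilon^4\}$, then*

$$
N_{\rm blind}=k^{\Theta(\log(1/\alpha)/\varepsilon^2)},\qquad
N_{\rm aware}\asymp \frac{k}{\alpha\varepsilon^2}.
$$

*If $\alpha=1/2$ and $\varepsilon=k^{-1/2}\le\varepsilon_0$, then $N_{\rm blind}=2^{\Theta(k)}$ and $N_{\rm aware}\asymp k^2$.*

## 5 Related Works and Discussion

The worst-case conditional risk is due to Duchi et al. (2020), and its combination with label-conditioned annotation is due to Srivastava et al. (2020). Setlur et al. (2023) also use a bit constraint in robust learning, but they impose it on the adversary's grouping function. We know of no earlier determination of the annotation length needed for this objective.

Label-blind annotation is a form of channel degradation. Tal (2017) and Kartowsky and Tal (2017) show that the worst-case loss of mutual information is of order $N^{-2/(k-1)}$ for fixed $k$. Proposition 2 concerns a different criterion and is uniform in $k$. This uniformity exposes the regime in which the vocabulary is polynomial in $k$. The histogram upper bound uses a known idea, Maurey's sampling method (Pisier, 1981), which also underlies the signaling schemes of Cheng et al. (2015) and the replicate-label estimator of Duchi et al. Our contribution there is the matching lower bound. Its dependence on $\varepsilon$ parallels the lower bound for weak regular partitions of Conlon and Fox (2012).

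Label-aware annotation is closest to the approximation of zonoids by sums of segments (Bourgain et al., 1989). In dimension $k$, Reis and Rothvoss (2026) show that $O(k/\varepsilon^2)$ segments suffice. Li (2026) proves a lower bound that matches up to powers of $\log(1/\varepsilon)$ when $k\gtrsim\log(1/\varepsilon)$. The cut sparsifier bound of Andoni et al. (2014) gives $\Omega(k/\varepsilon^2)$ when the segments must be rescaled originals. These results measure relative error in a norm. Inserting the zonoid upper bound directly into (1) costs $k/(\alpha\varepsilon)^2$, and Proposition 3(a) saves a factor $1/\alpha$ over this. Proposition 3(b) allows arbitrary label distributions, loses no logarithm, and shows that the remaining factor $1/\alpha$ is necessary. The selection rule in our protocol is the likelihood encoder of Song et al. (2016).

**Discussion.** Srivastava et al. show annotators the label so that they can sample a variable they cannot observe. Our results give a second reason to do so: it permits annotations far shorter than any description of the true variable. We have not studied the number of annotated examples required, the smoothed surrogate as a target in its own right, or how well people follow the selection rule. A restricted model class may also permit shorter annotations.

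## A Properties of the Robust Risk

**Proof of Proposition 1.** The bound $2\Delta$ is immediate. Choose $\ell$ attaining $\Delta$, and add a model whose loss is a constant strictly between $R(\ell)$ and $\bar R(\ell)$. The two risks rank these models in opposite orders. Letting the constant approach $\bar R(\ell)$ proves (a). At the midpoint, each model has excess risk $\Delta/2$ on one of the two tasks. Both tasks give the learner the same input, which proves (b). ∎

By (1), $\rho$ is monotone, subadditive and positively homogeneous. It commutes with adding constants, does not increase under conditional expectation, and satisfies $\rho(Z)\le\mathbb E|Z|/\alpha$. We use four further facts.

**(F1)** If $Z_v$ depends on an independent random parameter $v$, then $\mathbb E_v\,\rho(Z_v)$ is at most the value of $\rho$ under the joint law. To see this, use a common $\eta$ in (1).

**(F2)** If $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda>0$, then $\rho(Z)\le\sigma\sqrt{2\log(1/\alpha)}$. This follows from Jensen's inequality, which gives $e^{\lambda\mathbb E[wZ]}\le\mathbb Ee^{\lambda Z}/\alpha$.

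**(F3)** For independent uniform signs (cf. Montgomery-Smith, 1990),

$$
\rho\Big(\frac1t\sum_{i\le t}\sigma_i\Big)\ge\frac13\sqrt{\frac{\min\{t,\log(1/\alpha)\}}t}.
$$

Split the signs into $j=\min\{t,\lfloor\log_2(1/\alpha)\rfloor\}$ groups of size at least $t/(2j)$, with sums $S_g$. The weight $w=\prod_g(1+\operatorname{sign}S_g)$ is feasible in (1). Khintchine's inequality gives $\mathbb E[wS_g]=\mathbb E|S_g|\ge\sqrt{t/(4j)}$. The left side is thus at least $\frac12\sqrt{j/t}$, which suffices.

**(F4)** Both vocabulary sizes are nondecreasing in $k$ and nonincreasing in $\varepsilon$ and $\alpha$. Only the last claim needs proof. Given a task at level $\alpha'>\alpha$, scale its mass to $\alpha/\alpha'$ and put the remaining mass on a new feature value. For losses that vanish there, both risks at level $\alpha$ equal the original risks at level $\alpha'$, by (1) with $\eta\in[0,1]$.

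**Lemma 1.** *Let $P,Q$ be laws of $(x,y,\bar c)$ and let $h^2=\sum(\sqrt P-\sqrt Q)^2$. For every loss,*

$$
|\bar R_P-\bar R_Q|\le\min\Big\{\frac{\|P-Q\|_1}{\alpha},\ \frac{2h}{\sqrt\alpha}+\frac{h^2}\alpha\Big\}.
$$

*Proof.* Let $w(x,\bar c)$ be optimal for $P$, and let $\eta\in[0,1]$ be optimal for $Q$. Then $\bar R_P=\eta+\mathbb E_P[w(\ell-\eta)]$ and $\bar R_Q\ge\eta+\mathbb E_Q[w(\ell-\eta)]$. Hence $\bar R_P-\bar R_Q\le\sum w|P-Q|$, which gives the first bound. For the second, use

$$
|P-Q|\le2\sqrt P\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2,
$$

Cauchy–Schwarz, and $\mathbb E_Pw^2\le1/\alpha$. Then exchange $P$ and $Q$. ∎

**Anchored tasks.** Suppose that $x$ is uniform on $\{0,1\}$. Conditionally on $x=1$, let $q$ and $\bar q$ be the random label distributions given $c$ and given $\bar c$. Write $(f,\eta)$ for the loss equal to $f(y)$ at $x=1$ and to the constant $\eta$ at $x=0$. If $\frac12\mathbb P(q\cdot f>\eta)\le\alpha$, then $\eta$ attains the minimum in (1), and

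$$
R(f,\eta)=\eta+\frac1{2\alpha}\mathbb E(q\cdot f-\eta)_+. \tag{2}
$$

The condition holds when $\alpha=1/2$, and also when $R(f,0)<\eta$. The same statements apply to $\bar R$ and $\bar q$.

**Lemma 2.** *For $k\ge2$ and $\alpha\le1/2$, we have $N_{\rm aware}+1\ge1/(4\sqrt\varepsilon)$.*

*Proof.* By (F4), take $k=2$ and $\alpha=1/2$. Use an anchored task with $q(1)$ uniform on $[0,1]$. The $N$ values of $\bar q(1)$ miss some interval $(\tau-h,\tau+h)\subset[0,1]$ with $2h=1/(N+1)$. The function

$$
(h-|z-\tau|)_+=(z-\tau+h)_+-2(z-\tau)_++(z-\tau-h)_+ \tag{3}
$$

has mean $h^2$ at $z=q(1)$ and mean zero at $z=\bar q(1)$. By (2), $h^2\le4\varepsilon$. ∎

## B Proof of Proposition 2

### B.1 Upper bound

Let $q=p(\cdot\mid x,c)$, and let the annotation be the normalized histogram $\tilde q$. Put $Z=q\cdot\ell(x,\cdot)$ and $\tilde Z=\tilde q\cdot\ell(x,\cdot)$. Since the annotation is label-blind, its conditional risk is $\bar Z=\mathbb E[Z\mid x,\tilde q]$. Hence $\bar R\le R$.

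Suppose that $\log(1/\alpha)\le k$. We have $Z=\mathbb E[\tilde Z\mid x,c]$ and $\tilde Z-\bar Z=\mathbb E[\tilde Z-Z\mid x,\tilde q]$. Hoeffding's lemma and (F2) give

$$
R\le\rho(\tilde Z)\le\bar R+\rho(\tilde Z-Z)\le\bar R+\sqrt{\frac{\log(1/\alpha)}{2s}}\le\bar R+\varepsilon .
$$

Otherwise, rounding gives $\|q-\tilde q\|_1\le k/s\le\varepsilon^2$, so $|Z-\bar Z|\le2\varepsilon^2\le\varepsilon$.

### B.2 Reductions for the lower bound

Lemma 2 settles $k<16$, so assume $k\ge16$. By (F4), we may replace $\alpha$ by $\max\{\alpha,e^{-k}\}$, which leaves $s$ unchanged. Write

$$
a=\log(1/\alpha)\le k,\qquad \Lambda=\sqrt{a/k}\,/\varepsilon .
$$

The tasks below have a single feature value. Given a label-blind annotation with $N$ words and error at most $\varepsilon$, call a word *frequent* if its probability is at least $\delta:=\alpha\varepsilon/N$. The other words have total probability at most $\alpha\varepsilon$. They therefore contribute at most $\varepsilon$ to $\rho$ of a variable bounded by one in absolute value.

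### B.3 Large $\Lambda$

Let $m=\lfloor k/4\rfloor\ge4$. Kashin's theorem (1977) provides a universal $\kappa\in(0,1]$ and a linear map $A:\mathbb R^m\to\mathbb R^{2m}$ with

$$
\kappa\|\xi\|_2\le\|A\xi\|_1\le\|\xi\|_2\quad\text{for all }\xi.
$$

For a unit vector $\xi$, define a distribution on the labels $[2m]\times\{\pm\}$ by

$$
q_\xi(i,\pm)=\big(\pm(A\xi)_i\big)_++\frac{1-\|A\xi\|_1}{4m}.
$$

For each unit vector $u$, the Hahn–Banach theorem gives $v\in[-1,1]^{2m}$ with $A^\top v=\kappa u$. The loss $\ell_u(i,\pm)=(1\pm v_i)/2$ then satisfies

$$
q_\xi\cdot\ell_u=\tfrac12+\tfrac\kappa2\,u\cdot\xi. \tag{4}
$$

Let $c=\xi$ be uniform on the sphere, and put $\omega=\rho(\xi_1)$. The variable $\xi_1$ has the law of $\sum_i\xi_i/\sqrt m$, and $\mathbb E|\xi_1|\ge\sqrt{2/(\pi m)}$. Conditioning this sum on the signs of the coordinates and applying (F3) gives $\omega\ge\frac14\sqrt{a/k}$.

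We use the standard estimate for spherical caps,

$$
\mathbb P(u\cdot\xi>1-h)\le\tfrac12(2h)^{(m-1)/2},\qquad 0<h\le\tfrac12. \tag{5}
$$

Take $h=\frac12\delta^{2/(m-1)}$. Given a frequent word, every such cap has probability at most $1/2$. Thus $\bar\xi:=\mathbb E[\xi\mid\bar c]$ has norm at most $1-h/2$ on frequent words.

Now draw $u$ uniformly and independently. Given $\bar c$, the variable $u\cdot\bar\xi$ has the law of $\|\bar\xi\|_2u_1$. The function $\lambda\mapsto\mathbb E(\lambda u_1-\eta)_+$ is even and convex, so it is nondecreasing for $\lambda\ge0$. By (4), (F1) and subadditivity,

$$
\omega-2\varepsilon/\kappa\le\mathbb E_u\,\rho(u\cdot\bar\xi)\le(1-h/2)\,\omega+\varepsilon .
$$

It follows that $\delta^{2/(m-1)}\le48/(\kappa\Lambda)$, that is,

$$
N\ge\alpha\varepsilon\,(\kappa\Lambda/48)^{(m-1)/2}.
$$

Since $\alpha\ge e^{-k}$ and $\varepsilon\ge1/(\Lambda\sqrt{2k})$, we obtain $\log N\ge\frac{m-3}2\log\Lambda-O(k)$. Also $m-3\ge k/19$. Hence there is a universal $\Lambda_0$ such that $\Lambda\ge\Lambda_0$ implies

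$$
\log N\gtrsim k\log\Lambda\gtrsim k\log\frac{e(k+s)}k\ge\log\binom{k+s-1}s .
$$

### B.4 Small $\Lambda$

Suppose that $\Lambda<\Lambda_0$. Set

$$
t=\Big\lfloor\frac{a}{\max\{324,2\Lambda_0^2\}\,\varepsilon^2}\Big\rfloor,\qquad b=\Big\lfloor\frac k{2t}\Big\rfloor .
$$

For small enough $\varepsilon_0$ we have $a\le t\le k/2$ and $t\asymp s$.

Use the labels $[t]\times[b]\times\{\pm1\}$. Let $c=(i_j,\sigma_j)_{j\le t}$ be uniform on $([b]\times\{\pm1\})^t$, and let $y=(J,i_J,\sigma_J)$ for an independent uniform $J\in[t]$. Let $\xi\in\mathbb R^{t\times b}$ have entry $\sigma_j$ at $(j,i_j)$ and zeros elsewhere, and put $\bar\xi=\mathbb E[\xi\mid\bar c]$.

For a sign matrix $v$, the loss $\ell_v(j,i,\sigma)=(1+\sigma v_{ji})/2$ has conditional risk $\frac12+\langle v,\xi\rangle/(2t)$. By (F3), for every $v$,

$$
\rho(\langle v,\xi\rangle/t)\ge\tfrac13\sqrt{a/t}\ge6\varepsilon. \tag{6}
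$$

Fix a frequent word. Let $K_j$ be the relative entropy of the conditional law of $(i_j,\sigma_j)$ with respect to the uniform law. The conditional law of $c$ has density at most $1/\delta$ with respect to its product prior, so $\sum_jK_j\le\log(1/\delta)$.

Apply the Gibbs variational inequality to the function $(i,\sigma)\mapsto\lambda\sigma\bar\xi_{ji}$. Since $|\bar\xi_{ji}|\le1$, the row $\bar\xi_j$ satisfies

$$
\lambda\|\bar\xi_j\|_2^2\le K_j+\log\Big(\frac1b\sum_i\cosh(\lambda\bar\xi_{ji})\Big)
\le K_j+\frac{\cosh\lambda-1}{b}\|\bar\xi_j\|_2^2 .
$$

For $\lambda=\log(1+b)$, the last coefficient equals $b/(2+2b)\le\lambda/2$. On every frequent word we therefore have

$$
\sum_j\|\bar\xi_j\|_2^2\le\frac{2\log(1/\delta)}{\log(1+b)} .
$$

Draw $v$ uniformly. Combining (6), (F1) and (F2) gives

$$
\tfrac13\sqrt{a/t}-2\varepsilon\le\mathbb E_v\,\rho(\langle v,\bar\xi\rangle/t)\le\frac2t\sqrt{\frac{a\log(1/\delta)}{\log(1+b)}}+\varepsilon .
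$$

Using $3\varepsilon\le\frac16\sqrt{a/t}$ and rearranging,

$$
\log N\ge\frac{t\log(1+b)}{144}-a-\log\frac1\varepsilon .
$$

Because $t\asymp a/\varepsilon^2$, the subtracted terms are at most half of the first term for small enough $\varepsilon_0$. Finally, $1+b\ge\max\{2,k/(2s)\}$, so

$$
\log N\gtrsim s\log\frac{e(k+s)}s\ge\log\binom{k+s-1}s. \qquad∎
$$

## C Proof of Proposition 3

### C.1 The multiple-choice protocol

Put $\zeta=\varepsilon/9$ and $N=\lceil Ck/(\alpha\zeta^2)\rceil$, with $C$ a large universal constant.

**Choosing a menu.** Fix $x$. Let $q=p(\cdot\mid x,c)$, and let $q_1,\dots,q_N$ be independent copies. Hats denote empirical averages over these copies. Write $p=\mathbb Eq$ and $\hat p=\hat{\mathbb E}q$. We claim that, with positive probability, the following hold for all $v\in[-1,1]^k$:

$$
|\hat{\mathbb E}(q\cdot v)_+-\mathbb E(q\cdot v)_+|\le\zeta\big(\alpha+\mathbb P(q\cdot v>0)\big), \tag{7}
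$$

$$
\hat{\mathbb P}(q\cdot v\ge-\zeta)\ge\tfrac12\mathbb P(q\cdot v\ge0)-\alpha, \tag{8}
$$

$$
\sum_y\big(\sqrt{p(y)}-\sqrt{\hat p(y)}\big)^2\le\alpha\zeta^2. \tag{9}
$$

It suffices to show that each fails with probability at most $1/4$.

For (7), let $V_\beta=\{v\in[-1,1]^k:\mathbb P(q\cdot v>0)\le\beta\}$. If $v,v'\in V_\beta$, then $|(q\cdot v)_+-(q\cdot v')_+|$ is at most $\|v-v'\|_\infty$, and it is nonzero with probability at most $2\beta$.

Starting from $0$, chain through sup-norm $2^{-j}$-nets contained in $V_\beta$. Level $j\ge1$ has $e^{O(jk)}$ increments. Each is bounded by $3\cdot2^{-j}$ and has second moment at most $18\beta4^{-j}$. Bernstein's inequality and a union bound at each level give

$$
\mathbb E\sup_{v\in V_\beta}|(\hat{\mathbb E}-\mathbb E)(q\cdot v)_+|
\lesssim\sum_{j\ge1}2^{-j}\Big(\sqrt{\frac{\beta jk}N}+\frac{jk}N\Big)
\lesssim\sqrt{\frac{\beta k}N}+\frac kN .
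$$

Each $v$ lies in $V_\beta$ for some $\beta\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $\alpha+\mathbb P(q\cdot v>0)\ge\beta/2$. Dividing by $\beta/2$ and summing over these values,

$$
\mathbb E\sup_v\frac{|(\hat{\mathbb E}-\mathbb E)(q\cdot v)_+|}{\alpha+\mathbb P(q\cdot v>0)}\lesssim\sqrt{\frac k{\alpha N}}+\frac k{\alpha N}.
$$

Markov's inequality now gives (7).

For (8), round $v$ upward to $v'\in(\zeta\mathbb Z)^k$. Then

$$
\{q\cdot v\ge0\}\subseteq\{q\cdot v'\ge0\}\subseteq\{q\cdot v\ge-\zeta\}.
$$

If the middle event has probability below $2\alpha$, there is nothing to prove. Otherwise, by Chernoff's bound, its empirical probability is at least half its true probability, except with probability $e^{-N\alpha/4}$. A union bound over at most $(2/\zeta+2)^k$ grid points gives (8).

For (9), the expectation of the left side is at most $\sum_{y:p(y)>0}\operatorname{Var}(\hat p(y))/p(y)\le k/N$. Markov's inequality applies again.

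**Comparing the risks.** Choose such a menu $(q_{x,i})_{i\le N}$ for each $x$, and define the law

$$
Q(x,y,i)=\mathbb P(x)\,q_{x,i}(y)/N .
$$

Fix a loss. Let $Z$ be its true conditional risk and $\hat Z$ its conditional risk under $Q$. Let $F(\eta)$ and $\hat F(\eta)$ be the corresponding expressions minimized in (1). Averaging (7) over $x$, with $v=\ell(x,\cdot)-\eta$, gives

$$
|F(\eta)-\hat F(\eta)|\le\zeta\big(1+\mathbb P(Z>\eta)/\alpha\big),\qquad \eta\in[0,1]. \tag{10}
$$

Evaluating at a minimizer of $F$ shows that $\min\hat F\le R+2\zeta$.

For the other direction, let $\eta_1$ be the smallest $\eta\in[0,1]$ with $\mathbb P(Z>\eta)\le4\alpha$. Then $Q(\hat Z\ge\eta_1-\zeta)\ge\alpha$. This is trivial if $\eta_1=0$. Otherwise $\mathbb P(Z\ge\eta_1)\ge4\alpha$, and it follows by averaging (8) over $x$.

Hence $\hat F$ has a minimizer $\hat\eta\in[\eta_1-\zeta,1]$. Put $\eta=\max\{\hat\eta,\eta_1\}$. The slope of $\hat F$ is at most one, so (10) gives

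$$
\min\hat F\ge\hat F(\eta)-\zeta\ge F(\eta)-6\zeta\ge R-6\zeta .
$$

The protocol draws $i$ from $Q(i\mid x,y)$. Its joint law thus differs from $Q$ only in the distribution of $y$ given $x$. By (9), Lemma 1 applies with $h^2\le\alpha\zeta^2$. The total error is at most $6\zeta+2\zeta+\zeta^2\le\varepsilon$. ∎

### C.2 The lower bound

In this subsection, $O_r(\cdot)$ hides constants that depend only on $r$. Set

$$
b=2B+1,\quad r=2b+2,\quad n=\lfloor k/r\rfloor,\quad m=\lceil8/\alpha\rceil,\quad D=\lfloor(K\varepsilon)^{-2}\rfloor,
$$

where $K\ge1$ will be chosen to depend only on $r$. The hypotheses force $k\ge\varepsilon_B^{-1/B}$. Taking $\varepsilon_B$ small therefore ensures that $1\le D\le n^b$ and $m\le n^b$.

**The task.** Choose $T,W\subseteq\mathbb Z_n^b$ with $|T|=m$ and $|W|=D$, and let

$$
\mathcal S=\Big\{e\in T\times W\times\mathbb Z_n\times\mathbb Z_n\subseteq\mathbb Z_n^r:\ \sum_{j=1}^re_j=0\Big\}.
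$$

Then $|\mathcal S|=mDn$, and any $r-1$ coordinates determine an element of $\mathcal S$. For $t\in T$, let $\mathcal S_t$ consist of the elements with prefix $t$.

Use an anchored task with labels $[r]\times\mathbb Z_n$. At $x=1$, let $c$ be uniform on $\mathcal S$, and let $y=(J,c_J)$ for an independent uniform $J\in[r]$. Fix any $N$-word annotation with error at most $\varepsilon$.

**Step 1: isolating a group.** Put $\delta=1/(16r)$ and $\tau=\frac14+\frac{2b-1}{4r}$. For $t\in T$, define

$$
f_t(j,i)=\tfrac14+\tfrac12\mathbf 1\{j\le b,\ i=t_j\}.
$$

Then $q\cdot f_t=\tau+4\delta$ when $c\in\mathcal S_t$, and $q\cdot f_t\le\tau-4\delta$ otherwise.

Suppose that $\|f-f_t\|_\infty\le\delta$. Evaluating (1) at $\eta=\tau-3\delta$ gives

$$
R(f,0)\le\tau-3\delta+\frac{8\delta}{2\alpha m}\le\tau-\tfrac52\delta .
$$

Take $\varepsilon_B<\delta/2$. Both $R(f,0)$ and $\bar R(f,0)$ are then below $\tau-2\delta$, so (2) yields

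$$
|\mathbb E(q\cdot f-\eta)_+-\mathbb E(\bar q\cdot f-\eta)_+|\le2\alpha\varepsilon,\qquad\eta\in[\tau-2\delta,1]. \tag{11}
$$

Apply (11) to the function (3) with $h=2\delta$ and $f=f_t$. This function vanishes at $q\cdot f_t$, so

$$
\mathbb P(|\bar q\cdot f_t-\tau|\le\delta)\le8\alpha\varepsilon/\delta. \tag{12}
$$

Integrating (11) against $r(r-1)(\eta-\tau)^{r-2}$ over $[\tau,1]$ also gives

$$
|\mathbb E(q\cdot f-\tau)_+^r-\mathbb E(\bar q\cdot f-\tau)_+^r|\le2r\alpha\varepsilon. \tag{13}
$$

**Step 2: recovering a moment tensor.** For $j\in[r]$, let $v_j$ take values $\pm1$ on $\{j\}\times\mathbb Z_n$ and vanish elsewhere. For a label distribution $\pi$ and independent uniform signs $\sigma_j$, define

$$
\Psi(\pi)=\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_r\Big(\pi\cdot\big(f_t+\delta\textstyle\sum_j\sigma_jv_j\big)-\tau\Big)_+^r\Big].
$$

There are three cases.

- If $\pi\cdot f_t>\tau+\delta$, expanding the power gives $\Psi(\pi)=r!\,\delta^r\prod_j(\pi\cdot v_j)$.
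- If $\pi\cdot f_t<\tau-\delta$, then $\Psi(\pi)=0$.
- Otherwise, $|\Psi(\pi)|\le1$.

For $e\in\mathbb Z_n^r$, write $\pi^e=\prod_j\pi(j,e_j)$, and define

$$
H_t(e)=\mathbb E\big[q^e\,\mathbf 1\{q\cdot f_t>\tau+\delta\}\big]-\mathbb E\big[\bar q^{\,e}\,\mathbf 1\{\bar q\cdot f_t>\tau+\delta\}\big].
$$

By (13), $|\mathbb E\Psi(q)-\mathbb E\Psi(\bar q)|\le2r\alpha\varepsilon$. The third case never occurs for $q$, and (12) bounds its probability for $\bar q$. For all choices of the $v_j$, it follows that

$$
\Big|\sum_{e\in\mathbb Z_n^r}H_t(e)\prod_jv_j(j,e_j)\Big|=O_r(\alpha\varepsilon).
$$

We now use the mixed-norm argument of Littlewood (1930). Draw the signs of every $v_j$ with $j\ne r-1$ at random. Then choose each sign of $v_{r-1}$ to make its contribution to the sum nonnegative. By the multilinear Khintchine inequality, an $(r-1)$-linear form in independent sign vectors has expected absolute value at least $2^{-(r-1)/2}$ times the Euclidean norm of its coefficients. Thus

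$$
\sum_{i\in\mathbb Z_n}\Big(\sum_{e:\,e_{r-1}=i}H_t(e)^2\Big)^{1/2}=O_r(\alpha\varepsilon).
$$

Exactly $D$ elements of $\mathcal S_t$ have $e_{r-1}=i$. Applying Cauchy–Schwarz and summing over the $m\le9/\alpha$ groups,

$$
\sum_{t\in T}\sum_{e\in\mathcal S_t}|H_t(e)|=O_r(\varepsilon\sqrt D)=O_r(1/K). \tag{14}
$$

**Step 3: counting words.** Let $\gamma=r^{-r-1}/4$. Say that a word *names* $e$ if its label distribution satisfies $\bar q(j,e_j)\ge\gamma$ for all $j$. A word names at most $\gamma^{-r}$ elements.

Suppose that $N\le\gamma^r|\mathcal S|/2$. The set $U$ of elements of $\mathcal S$ named by no word then has size at least $|\mathcal S|/2$. For every word,

$$
\sum_{e\in U}\bar q^{\,e}\le\sum_{j=1}^r\gamma\sum_{e\in\mathcal S}\prod_{l\ne j}\bar q(l,e_l)\le r\gamma .
$$

The last inequality holds because deleting coordinate $j$ is injective on $\mathcal S$.

For $e\in\mathcal S_t$, the event $c=e$ contributes $r^{-r}/|\mathcal S|$ to the first term of $H_t(e)$. Therefore

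$$
\sum_{t\in T}\sum_{e\in U\cap\mathcal S_t}H_t(e)\ge\tfrac12r^{-r}-r\gamma=\tfrac14r^{-r}.
$$

This contradicts (14) once $K$ is large enough in terms of $r$. We conclude that

$$
N>\tfrac12\gamma^r\,mDn\ge\frac{k}{C_B\,\alpha\varepsilon^2}. \qquad∎
$$

## D Proof of Proposition 4

The upper bound follows from Proposition 3(a) and Appendix B.1, since $s\le k/\varepsilon^2+1$.

For the lower bound, write $N=N_{\rm aware}$. Lemma 2 gives $\log N\gtrsim\log(1/\varepsilon)$. Proposition 3(b) with $B=1$, together with (F4), gives $N\gtrsim k$ when $\varepsilon_0\le\varepsilon_1$. Hence

$$
\log N\gtrsim\log(k/\varepsilon). \tag{15}
$$

This settles $k<16$. For $k\ge16$, it remains to show that $\log N\gtrsim\min\{\log(1/\alpha),k\log(1/\varepsilon)\}$.

Use the distributions $q_\xi$ of Appendix B.3. Take a maximal set of unit vectors with pairwise inner products at most $1-8\varepsilon/\kappa$. By maximality and (5), its size $J_0$ satisfies $\log J_0\gtrsim k\log(1/\varepsilon)$. Keep $J=\min\{J_0,\lfloor1/\alpha\rfloor\}\ge2$ of these vectors. By (F4), $N$ words also suffice at level $1/J$, where we now work.

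For each nonempty subset of the $J$ vectors, consider the task in which $c$ is uniform on that subset. Every atom has mass at least $1/J$, so $R$ is the largest conditional risk. If $u$ belongs to one subset and not to another, (4) shows that their risks at $\ell_u$ differ by at least $4\varepsilon$.

Choose an $N$-word annotation with error at most $\varepsilon$ for each of these tasks. By Lemma 1, the resulting laws of $(y,\bar c)$ have pairwise $\ell_1$ distance at least $2\varepsilon/J$. A volume comparison in $\mathbb R^{Nk}$ gives

$$
2^J-1\le(1+J/\varepsilon)^{Nk}.
$$

Using $2^J-1\ge e^{J/2}$ and $\log(1+z)\le\sqrt z$, we obtain $J\le4N^2k^2/\varepsilon$. Together with (15), this yields

$$
\log N\gtrsim\log J\gtrsim\min\{\log(1/\alpha),\,k\log(1/\varepsilon)\}. \qquad∎
$$
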